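# A Short Convergence Proof for a Bregman Subgradient Extra-Gradient Algorithm for Pseudomonotone Equilibrium and Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Lotfikar, Eskandani, Kim and Rassias for their subgradient extra-gradient algorithm in reflexive Banach spaces. Each of the four points computed in an iteration solves a minimization problem of the same form, so one elementary inequality supplies all the estimates. No preliminary boundedness argument, uniform convexity in the dual space or division into cases is needed. The original proof uses two hypotheses that are missing from its statement: the Bregman–Lipschitz-type condition outside the feasible set, and uniform continuity, on bounded sets, of the gradient of the Legendre function. We assume the first and a weaker form of the second. Two examples show that the theorem is false if either is omitted.

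**Keywords:** equilibrium problem; pseudomonotone bifunction; Bregman relatively nonexpansive mapping; subgradient extra-gradient method; Legendre function

**MSC:** 47H05; 47H09; 47H10

## 1. Introduction

Let $C$ be a nonempty closed convex set in a reflexive real Banach space $X$ with dual $X^*$. The equilibrium problem for a bifunction $g:X\times X\to\mathbb R$ reads

$$\text{Find } p\in C \text{ such that } g(p,u)\ge 0,\quad \forall u\in C. \tag{1}$$

Its solution set is written $EP(g)$. Minimization problems, variational inequalities and Nash equilibria all fit this form (cf. [1]).

Extra-gradient methods for (1) were studied in [2] and, with Bregman distances, in [3]. In Hilbert spaces, Yang and Liu [4] combined a self-adaptive subgradient extra-gradient step with a Halpern step to find a solution of (1) that is also a fixed point of a given mapping $S$. Lotfikar et al. [5] extended this scheme to reflexive Banach spaces by means of a Legendre function $f$. Their main result ([5], Theorem 4) asserts strong convergence to the Bregman projection of the starting point onto the common solution set.

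The proof in [5] follows the usual route for Halpern-type methods, of which Aoyama et al. [6] give a concise version for the squared norm. After the extra-gradient estimate, that route has four parts:

- (i) The iterates are shown to be bounded.
- (ii) The displacement of $S$ is controlled through uniform convexity of the conjugate $f^*$.
- (iii) A second recursion is derived from a subgradient inequality in $X^*$ and combined with the variational characterization of the projection.
- (iv) Two cases are treated, using the lemmas of Xu [7] and Maingé [8].

The lemma of Saejung and Yotkaew [9] merges the cases in (iv), but it does not affect (i)–(iii).

In this paper, we replace all four parts by one recursion and one subsequence argument. We view the two averaging steps as minimization problems, just like the two extra-gradient steps. This retains the terms that are discarded when Jensen's inequality is applied to the averages, and those terms do the work of (i)–(iii). To avoid (iv), we divide the residual by the Halpern parameter and absorb it in the recursion. That device is not ours: we recall it from the Hilbert space literature on self-adaptive methods for split feasibility problems. Apart from basic convex analysis, everything used in the convergence proof is proved below.

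The statement in [5] needs two corrections, both of which its proof already uses.

- The Bregman–Lipschitz-type inequality is assumed only on $C$, but Lemma 13 of [5] applies it at iterates that may lie outside $C$. We assume it on $X$.
- The proof of Theorem 4 of [5] uses, through Lemma 1 and Theorem 1 there, norm-to-norm uniform continuity of $\nabla f$ on bounded sets, which is not assumed. We assume only norm-to-weak uniform continuity.

We show that the printed statement becomes false without either correction. Every other hypothesis of [5] is kept, weakened or dropped.

Section 2 contains the definitions and two elementary lemmas. Section 3 states the algorithm and proves its convergence. Section 4 treats variational inequalities. Section 5 gives the two counterexamples, which play no role in the convergence proof.

## 2. Materials and Methods

Throughout, $f:X\to\mathbb R$ is a lower semicontinuous convex function that is Legendre and super coercive. The first property means that $\partial f$ and $\partial f^*$ are single valued on their domains, and that $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have interior points. The second means that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Such an $f$ is strictly convex and Gâteaux differentiable, and $\nabla f:X\to X^*$ is a bijection with inverse $\nabla f^*$ (see [10]). Its Bregman distance is

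$$D(u,x)=f(u)-f(x)-\langle u-x,\nabla f(x)\rangle\ \ge 0 .$$

The function $D(\cdot,x)$ differs from $f$ by a continuous affine function. Hence it is weakly lower semicontinuous and has bounded sublevel sets. If it has a unique minimizer on a set $E$, that minimizer is the Bregman projection $\operatorname{Proj}^f_E(x)$.

We use the following two conditions on $f$.

**F1.** $f$ is totally convex on bounded sets: for every nonempty bounded $E\subset X$ and every $\varepsilon>0$,
$$\inf\{D(u,x):x\in E,\ \|u-x\|=\varepsilon\}>0 .$$

**F2.** If $\{u_n\}$ is bounded and $\|u_n-v_n\|\to0$, then $\nabla f(u_n)-\nabla f(v_n)\rightharpoonup0$.

Condition F2 holds whenever $\nabla f$ is uniformly continuous on bounded sets. In particular, it is automatic in finite dimensions.

The conditions on the bifunction are as follows.

**A1.** $g$ is pseudomonotone on $C$: for $x,y\in C$, $g(x,y)\ge0$ implies $g(y,x)\le0$.

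**A2.** There are $c_1,c_2>0$ such that
$$g(x,z)-g(x,y)-g(y,z)\le c_1D(y,x)+c_2D(z,y),\quad\forall x,y,z\in X.$$

**A3.** For every $x\in X$, the function $g(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $X$.

**A4.** If $v_n\in C$, $v_n\rightharpoonup q$ and $\liminf_n g(v_n,u)\ge0$ for every $u\in C$, then $q\in EP(g)$.

The joint weak continuity assumed in [5] implies A4, because $C$ is weakly closed and $g(v_n,u)\to g(q,u)$.

Let $F(S)$ be the fixed-point set of $S:X\to X$. The mapping $S$ is *Bregman relatively nonexpansive* if $F(S)\neq\emptyset$ and the following hold.

**S1.** $D(u,Sx)\le D(u,x)$ for all $u\in F(S)$ and $x\in X$.

**S2.** If $v_n\rightharpoonup q$ and $\|v_n-Sv_n\|\to0$, then $q\in F(S)$.

The first lemma is a form of the three-point inequality of Chen and Teboulle [11].

**Lemma 1.** *Let $h:X\to\mathbb R$ be such that $h-f$ is convex. If $z$ minimizes $h$ on a convex set $E$, then*
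$$h(z)+D(u,z)\le h(u),\quad\forall u\in E.$$

**Proof of Lemma 1.** Put $\varphi=h-f$ and $z_s=z+s(u-z)$ for $0<s<1$. By minimality and the convexity of $\varphi$,
$$0\le\frac{h(z_s)-h(z)}{s}\le\varphi(u)-\varphi(z)+\frac{f(z_s)-f(z)}{s}.$$
As $s\downarrow0$, the right-hand side tends to $h(u)-h(z)-D(u,z)$. $\square$

The second lemma is a two-sided form of sequential consistency (cf. [12]).

**Lemma 2.** *Assume F1. If $D(u_n,v_n)\to0$ and one of the sequences $\{u_n\}$, $\{v_n\}$ is bounded, then $\|u_n-v_n\|\to0$.*

**Proof of Lemma 2.** Shortening a segment does not increase $D$. Indeed, let $x(s)=v+s(u-v)$ and $\psi(s)=f(x(s))$. Since $\psi'$ is nondecreasing, for $0\le s\le t\le1$ we have
$$D(x(t),x(s))=\int_s^t(\psi'(r)-\psi'(s))\,dr\le\int_0^1(\psi'(r)-\psi'(0))\,dr=D(u,v).$$
Suppose that $\|u_n-v_n\|\ge\varepsilon>0$ infinitely often. Shorten these segments to length $\varepsilon$, keeping the endpoint that belongs to the bounded sequence. The shortened segments lie in one bounded set and their Bregman distances tend to zero, contrary to F1. $\square$

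## 3. Main Results

We study the algorithm of [5], with no upper bound on the initial step size. Here $\partial_2g(x,y)$ is the subdifferential of $g(x,\cdot)$ at $y$, and
$$N_C(y)=\{\xi\in X^*:\langle u-y,\xi\rangle\le0,\ \forall u\in C\}.$$

---

**Algorithm 1** Subgradient extra-gradient algorithm [5]

Take $x_0\in X$, $\lambda_0>0$, $\mu\in(0,1)$ and $\alpha_n,\beta_n\in(0,1)$ with
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\inf_n\beta_n\le\sup_n\beta_n<1 .$$

**Step 1.** Compute
$$y_n=\operatorname{argmin}\{\lambda_ng(x_n,y)+D(y,x_n):y\in C\}.$$

**Step 2.** Take $w_n\in\partial_2g(x_n,y_n)$ with $\xi_n:=\nabla f(x_n)-\lambda_nw_n-\nabla f(y_n)\in N_C(y_n)$. Put $T_n=\{v\in X:\langle v-y_n,\xi_n\rangle\le0\}$ and compute
$$z_n=\operatorname{argmin}\{\lambda_ng(y_n,y)+D(y,x_n):y\in T_n\}.$$

**Step 3.** Compute
$$t_n=\nabla f^*\big(\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(z_n)\big),$$
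$$x_{n+1}=\nabla f^*\big(\beta_n\nabla f(z_n)+(1-\beta_n)\nabla f(St_n)\big).$$
Put
$$d_n=D(y_n,x_n)+D(z_n,y_n),\qquad\Delta_n=g(x_n,z_n)-g(x_n,y_n)-g(y_n,z_n).$$
Let $\lambda_{n+1}=\min\{\lambda_n,\mu d_n/\Delta_n\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

---

Under A3, both objectives are continuous, strictly convex and coercive, so $y_n$ and $z_n$ exist and are unique. The existence of $w_n$ is the usual optimality condition for $y_n$. The inclusion $\xi_n\in N_C(y_n)$ says that $C\subset T_n$.

We begin with the standard extra-gradient estimate (cf. [2–5]). We keep it for every $u\in C$, so that it can also be used to identify weak limits.

**Lemma 3.** *Assume A2 and A3. Then $\{\lambda_n\}$ converges to a positive limit, and*
$$D(u,z_n)+\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)d_n\le D(u,x_n)+\lambda_ng(y_n,u),\quad\forall u\in C. \tag{2}$$

**Proof of Lemma 3.** By A2, $\Delta_n\le c\,d_n$ with $c=\max\{c_1,c_2\}$. Hence the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_0,\mu/c\}$.

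The functional $-\xi_n$ is a subgradient at $y_n$ of the objective in Step 1, so $y_n$ minimizes that objective on all of $T_n$. Since $z_n,u\in T_n$, Lemma 1 gives
$$\lambda_ng(x_n,y_n)+D(y_n,x_n)+D(z_n,y_n)\le\lambda_ng(x_n,z_n)+D(z_n,x_n),$$
$$\lambda_ng(y_n,z_n)+D(z_n,x_n)+D(u,z_n)\le\lambda_ng(y_n,u)+D(u,x_n).$$
Add these inequalities and use $\Delta_n\le\mu d_n/\lambda_{n+1}$. $\square$

**Theorem 1.** *Let $f:X\to\mathbb R$ be a super coercive Legendre function satisfying F1 and F2. Let $g$ satisfy A1–A4, let $S$ be Bregman relatively nonexpansive, and suppose that $\Omega:=F(S)\cap EP(g)\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\operatorname{Proj}^f_\Omega(x_0)$.*

**Proof of Theorem 1.** By S2 and A4, $\Omega$ is sequentially weakly closed. Since $X$ is reflexive, $D(\cdot,x_0)$ attains its minimum on $\Omega$. Let $p$ be any minimizer. We prove that $x_n\to p$, which also shows that $p$ is unique.

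*The recursion.* Put $e_n=D(p,x_n)-D(p,z_n)$. By A1, $g(y_n,p)\le0$. Since $\lambda_n/\lambda_{n+1}\to1$, inequality (2) gives an $N$ such that
$$e_n\ge\tfrac12(1-\mu)\,d_n\ge0,\quad\forall n\ge N. \tag{3}$$

The points $t_n$ and $x_{n+1}$ minimize, respectively, the convex functions
$$\alpha_nD(\cdot,x_0)+(1-\alpha_n)D(\cdot,z_n)\quad\text{and}\quad\beta_nD(\cdot,z_n)+(1-\beta_n)D(\cdot,St_n),$$
because the gradients vanish there. Lemma 1 and S1 therefore give
$$\alpha_nD(t_n,x_0)+(1-\alpha_n)D(t_n,z_n)+D(p,t_n)\le\alpha_nD(p,x_0)+(1-\alpha_n)D(p,z_n),$$
$$\beta_nD(x_{n+1},z_n)+(1-\beta_n)D(x_{n+1},St_n)+D(p,x_{n+1})\le\beta_nD(p,z_n)+(1-\beta_n)D(p,t_n).$$
Multiply the first inequality by $1-\beta_n$ and add the second. With $\gamma_n=\alpha_n(1-\beta_n)$, the result is
$$D(p,x_{n+1})\le(1-\gamma_n)D(p,x_n)+\gamma_n\delta_n,\qquad\delta_n:=D(p,x_0)-D(t_n,x_0)-\frac{r_n}{\gamma_n}, \tag{4}$$
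where
$$r_n=(1-\gamma_n)e_n+(1-\alpha_n)(1-\beta_n)D(t_n,z_n)+\beta_nD(x_{n+1},z_n)+(1-\beta_n)D(x_{n+1},St_n).$$
For $n\ge N$, the four terms of $r_n$ are nonnegative, and their coefficients are bounded away from zero.

*For every $\varepsilon>0$, we have $\delta_n<\varepsilon$ for all large $n$.* Otherwise $\delta_n\ge\varepsilon$ on an infinite set of indices $n\ge N$, along which we now take all limits. By the definition of $\delta_n$,
$$D(t_n,x_0)\le D(p,x_0)-\varepsilon\qquad\text{and}\qquad r_n\le\gamma_nD(p,x_0)\to0 .$$
The first inequality makes these $t_n$ bounded. Passing to a further subsequence, we get $t_n\rightharpoonup q$ with
$$D(q,x_0)\le D(p,x_0)-\varepsilon. \tag{5}$$
The second inequality and (3) show that $e_n$ and the five distances
$$D(t_n,z_n),\quad D(z_n,y_n),\quad D(y_n,x_n),\quad D(x_{n+1},z_n),\quad D(x_{n+1},St_n)$$
tend to zero. Apply Lemma 2 to these distances in the order listed. It shows that each of $z_n$, $y_n$, $x_n$, $x_{n+1}$ and $St_n$ differs from $t_n$ by a vector tending to zero in norm. In particular, $y_n\rightharpoonup q$, and $q\in F(S)$ by S2. For every $u\in C$ and large $n$, inequality (2) and F2 give
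$$\lambda_ng(y_n,u)\ge D(u,z_n)-D(u,x_n)=\langle u-p,\nabla f(x_n)-\nabla f(z_n)\rangle-e_n\to0 .$$
Since $\lim\lambda_n>0$, condition A4 yields $q\in EP(g)$. Thus $q\in\Omega$, and (5) contradicts the choice of $p$.

*Conclusion.* Fix $\varepsilon>0$. For all large $n$, inequality (4) now gives
$$D(p,x_{n+1})-\varepsilon\le(1-\gamma_n)\big(D(p,x_n)-\varepsilon\big).$$
Since $\sum\gamma_n=\infty$, we have $\prod(1-\gamma_n)=0$. Iterating, as in [7], gives $\limsup_nD(p,x_n)\le\varepsilon$. Hence $D(p,x_n)\to0$, and $x_n\to p$ by Lemma 2. $\square$

**Remark 1.** The proof of Lemma 3 uses only that $z_n$ lies in $T_n$ and minimizes its objective on a convex set containing $C$. Theorem 1 therefore also holds if $z_n$ is computed over $C$ instead of $T_n$.

## 4. Application

For $A:X\to X^*$ and $g(x,y)=\langle y-x,Ax\rangle$, problem (1) is the variational inequality with solution set $VI(A,C)$. Let $X$ be uniformly smooth and 2-uniformly convex, and let $f=\frac12\|\cdot\|^2$. Then $f$ is Legendre and super coercive. Its gradient is the normalized duality mapping $J$, which is uniformly continuous on bounded sets, and $D(x,y)\ge\tau\|x-y\|^2$ for some $\tau>0$ (see [10,13]). Thus F1 and F2 hold. Writing $\Pi_E=\operatorname{Proj}^f_E$, Steps 1 and 2 become
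$$y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad z_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n).$$

This bifunction need not be jointly weakly continuous, but our form of A4 still gives Corollary 1 of [5].

**Corollary 1.** *In this setting, let $A$ be monotone and $L$-Lipschitz on $X$, let $S$ be Bregman relatively nonexpansive, and suppose that $\Omega=F(S)\cap VI(A,C)\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\Pi_\Omega(x_0)$. The same holds with $\Pi_C$ in place of $\Pi_{T_n}$.*

**Proof of Corollary 1.** Conditions A1 and A3 are immediate. Condition A2 follows from
$$g(x,z)-g(x,y)-g(y,z)=\langle z-y,Ax-Ay\rangle\le\frac{L}{2\tau}\big(D(y,x)+D(z,y)\big).$$
For A4 we use Minty's argument. If $v_n$ and $q$ are as in A4, then $q\in C$, and monotonicity gives
$$\langle u-q,Au\rangle=\lim_n\langle u-v_n,Au\rangle\ge\liminf_ng(v_n,u)\ge0,\quad\forall u\in C.$$
Replace $u$ by $q+s(u-q)$, divide by $s$ and let $s\downarrow0$. This gives $q\in VI(A,C)$. Now apply Theorem 1 and Remark 1. $\square$

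## 5. Examples

Both examples satisfy all the hypotheses printed in [5], and in both the conclusion fails. The first satisfies F2, but has the inequality of A2 only on $C$.

**Example 1.** Let $X=\mathbb R$, $f(x)=x^2/2$, $C=[-2,0]$, $S=I$ and
$$g(x,y)=y-x+4(y+x^+)^+-8x^+,\qquad x^+=\max\{x,0\}.$$
This bifunction is continuous, convex in $y$ and zero on the diagonal. On $C\times C$ it equals $y-x$. Hence it is monotone on $C$, it satisfies the inequality of A2 on $C$ with $c_1=c_2=1$, and $\Omega=\{-2\}$. Take
$$x_0=1,\quad\lambda_0=\tfrac12,\quad\mu=\tfrac45,\quad\alpha_n=\tfrac{3}{2n+4},\quad\beta_n=\tfrac13 .$$

We show by induction that $x_n=1/(n+1)$ and $\lambda_n\le x_n\le2\lambda_n$. Both hold for $n=0$; assume them for $n$.

The subdifferential of the Step 1 objective at $-x_n$ is $[\lambda_n,5\lambda_n]-2x_n$, which contains $0$. So $y_n=-x_n$. This point is interior to $C$, and hence $T_n=\mathbb R$. The subdifferential of the Step 2 objective at $0$ is $[\lambda_n,5\lambda_n]-x_n$, which also contains $0$. So $z_n=0$. Consequently $d_n=\frac52x_n^2$ and $\Delta_n=4x_n$, which gives
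$$\lambda_{n+1}=\frac{x_n}{2},\qquad x_{n+1}=\frac23\alpha_n=\frac1{n+2}\in[\lambda_{n+1},2\lambda_{n+1}].$$
This completes the induction. Thus $x_n\to0\notin\Omega$.

The second example is infinite dimensional. It satisfies every hypothesis of Theorem 1 except F2.

**Example 2.** Let $X$ be the Hilbert space $\mathbb R^2\times L^2(1,\infty)$. We write its points as $x=(a,b,v)$, and use $a(x)$ and $b(x)$ for the first two coordinates. We shall prescribe an orbit and then construct a mapping $S$ that produces it.

*The functions $f$ and $g$.* Let $(Kv)(t)=v(t)/t$ and put
$$\nu=(b^2+\|Kv\|^2)^{1/2},\qquad R=\nu+\|v\|^2,\qquad f(x)=\tfrac12\|x\|^2+\tfrac12R^2 .$$
The function $R^2$ is convex, and it is $O(b^2+\|v\|^2)$ near $(b,v)=(0,0)$. Elsewhere $\nu>0$. So $f$ is differentiable, with $\nabla f(a,0,0)=(a,0,0)$ and, at all other points,
$$\nabla f(x)=\Big(a,\ \frac b\nu(\nu+R),\ (1+2R)v+\frac R\nu K^2v\Big). \tag{6}$$
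Moreover, $D(x,y)\ge\frac12\|x-y\|^2$. Hence $f$ is Legendre and super coercive, F1 holds, and $\nabla f^*$ is 1-Lipschitz.

Let $C=X$, $Ax=(b,-a,0)$ and
$$g(x,y)=\langle y-x,Ax\rangle=b(x)a(y)-a(x)b(y).$$
This bifunction is monotone, linear in $y$ and jointly weakly continuous. It satisfies A2 with $c_1=c_2=1$, and $EP(g)=\{x:a=b=0\}$. We take $x_0=(9,0,0)$, $\lambda_0=\frac1{10}$ and $\mu=\frac12$. Then $\lambda_n=\frac1{10}$ and $T_n=X$ for all $n$.

*An asymptotic formula.* For $n\ge3$, let $\varepsilon_n=1/\log n$ and let $\chi_n$ be the indicator function of $[\log n,1+\log n]$. Then
$$\|\chi_n\|=1,\qquad\chi_n\rightharpoonup0,\qquad\|\chi_{n+1}-\chi_n\|\le\sqrt{2/n}=o(\varepsilon_n).$$
Suppose that $\nabla f(u_n)=(1,\theta,3\chi_n)+o(1)$ in norm, where $0<\theta<1$, and that the third component of $\nabla f(u_n)$ vanishes outside $I_n=[\log n,2+\log n]$. We claim that
$$u_n=(1,0,\chi_n)+o(1),\qquad\frac{b(u_n)}{\varepsilon_n}\to\frac{\theta}{\sqrt{1-\theta^2}}. \tag{7}$$

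Write $u_n=(a,b,v)$, suppressing the index. These points are bounded because $\nabla f^*$ is Lipschitz. By (6), $a\to1$ and $v$ vanishes outside $I_n$. Therefore
$$\|Kv\|=(1+o(1))\varepsilon_n\|v\|,\qquad\|K^2v\|\le\varepsilon_n\nu,$$
and (6) gives $(1+2R)v=3\chi_n+o(1)$. Since $\|v\|^2\le R$, it follows that $\liminf R\ge1$. The second component of (6) then yields $\limsup|b|/\nu\le\theta<1$. From
$$\nu^2\big(1-b^2/\nu^2\big)=\|Kv\|^2 \tag{8}$$
we obtain $\nu\to0$. Hence $(1+2\|v\|^2)\|v\|\to3$, so that $\|v\|\to1$, $R\to1$, $v-\chi_n\to0$ and $b/\nu\to\theta$. Now (8) gives $\nu/\varepsilon_n\to(1-\theta^2)^{-1/2}$, and (7) follows.

*The orbit.* For $n\ge3$, put $\alpha_n=\varepsilon_n/30$ and $\beta_n=\frac12$. Define $x_n$ by $\nabla f(x_n)=(1,\frac7{10},3\chi_n)$, and define $y_n,z_n,t_n$ as in Algorithm 1:
$$\begin{aligned}\nabla f(y_n)&=\nabla f(x_n)-\tfrac1{10}Ax_n,\\ \nabla f(z_n)&=\nabla f(x_n)-\tfrac1{10}Ay_n,\\ \nabla f(t_n)&=\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(z_n).\end{aligned} \tag{9}$$
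Define $s_n$, the intended value of $St_n$, by $\nabla f(s_n)=2\nabla f(x_{n+1})-\nabla f(z_n)$.

Apply (7) successively to $x_n$, $y_n$ and $s_n$, with $\theta=\frac7{10}$, $\frac45$ and $\frac35$. All three points equal $(1,0,\chi_n)+o(1)$, and
$$\nabla f(z_n)=(1,\tfrac45,3\chi_n)+o(1),\qquad\frac{b(y_n)}{\varepsilon_n}\to\frac43,\qquad\frac{b(s_n)}{\varepsilon_n}\to\frac34 .$$
The definitions also give
$$\nabla f(t_n)-\nabla f(s_n)=\alpha_n\big(\nabla f(x_0)-\nabla f(z_n)\big)-\tfrac15Ay_n+o(\varepsilon_n).$$
Let $M=\{(\rho,0,0):0\le\rho\le1\}$. Uniformly for $u=(\rho,0,0)\in M$, we obtain
$$\frac{\langle s_n-u,\nabla f(t_n)-\nabla f(s_n)\rangle}{\varepsilon_n}\to\frac{8(1-\rho)-3}{30}-\frac15\Big(\frac43(1-\rho)-\frac34\Big)=\frac1{20}.$$
The numerator on the left equals $D(u,t_n)-D(u,s_n)-D(s_n,t_n)$. Hence there is an $N\ge3$ such that, for all $n\ge N$,
$$D(u,s_n)<D(u,t_n),\quad\forall u\in M. \tag{10}$$

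It remains to connect $x_0$ to $x_N$. On $M$ we have $D(u,x_0)\ge32$, while $D(u,x_n)\to2+\frac12(1-\rho)^2$ uniformly. Enlarging $N$, we may assume that $D(u,x_N)\le3$ on $M$. Define $y_0,z_0,t_0$ by (9), and define $s_0$ by
$$\nabla f(x_N)=\beta_0\nabla f(z_0)+(1-\beta_0)\nabla f(s_0).$$
As $\alpha_0\uparrow1$ and $\beta_0\downarrow0$, the points $t_0$ and $s_0$ tend to $x_0$ and $x_N$, and their gradients converge as well. We can therefore fix $\alpha_0,\beta_0\in(0,1)$ so that (10) also holds for $n=0$.

*The mapping $S$.* From now on, $n$ runs through $0,N,N+1,\dots$. The points $t_n$ are distinct, because the third components of their gradients are distinct. By (10), $t_n\notin M$ and $s_n\ne t_n$. Put $St_n=s_n$, and let $S$ be the metric projection $P_M$ at every other point. Then $F(S)=M$. Condition S1 follows from (10) and
$$D(u,P_Mx)=\tfrac12\|u-P_Mx\|^2\le\tfrac12\|u-x\|^2\le D(u,x),\quad\forall u\in M.$$
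For S2, suppose that $u_k\rightharpoonup q$ and $\|u_k-Su_k\|\to0$, so that $Su_k\rightharpoonup q$. Each $t_n$ occurs only finitely often among the $u_k$, since $s_n\ne t_n$. Thus a subsequence of $\{Su_k\}$ either lies in $M$ or has the form $\{s_{n_k}\}$ with $n_k\to\infty$. As $s_n\rightharpoonup(1,0,0)$, in both situations $q\in M$.

So $S$ is Bregman relatively nonexpansive and $\Omega=\{0\}$. With the parameters renumbered consecutively, Algorithm 1 produces $x_0,x_N,x_{N+1},\dots$. This sequence converges weakly to $(1,0,0)\notin\Omega$.

## 6. Conclusions

Under F1, F2 and A1–A4, strong convergence of the algorithm of [5] follows from four applications of the three-point inequality and one weak compactness argument. These conditions are implied by the ones that the original proof uses. The restriction on the initial step size is removed, and joint weak continuity is relaxed to a condition that covers monotone Lipschitz variational inequalities. The examples show that F2 cannot be omitted and that A2 cannot be restricted to the feasible set.
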